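# A Rank Invariance Principle for Multivariate Performance Measures under Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the time needed to compete with the best linear rule under a multivariate performance measure, when the $d$ features are independent and the labels are arbitrary. We prove that every bounded function of the rank of a sum of independent variables has a low-degree approximation nearly as good as in the Gaussian case, with only a polylogarithmic loss in degree. No moment or regularity condition is needed. As a consequence, one learned non-linear ranking serves all measures that weight positive examples by a bounded monotone function of their rank. In high dimension its worst-case trade-off between time and regret matches statistical query lower bounds, up to a polylogarithmic factor in the exponent, a factor of two in the regret, and small additive terms. Up to such polylogarithmic factors, the exponent of $d$ for regret $\epsilon$ is $1/\epsilon^2$ for the $F_1$-score, $1/\epsilon$ for average precision, and $1$ for analytic discounts such as that of DCG.

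## 1. Introduction

Retrieval and text classification systems are judged by measures like $F_1$-score, Precision/Recall Breakeven Point (PRBEP), average precision, or ROCArea. Joachims (2005) showed that convex upper bounds on many such measures can be minimized in polynomial time. He also argued that optimizing a measure directly may be easier than estimating class probabilities. However, the minimizer of an upper bound need not be close to the best linear rule. What does it cost to actually match that rule, and how does the cost depend on the measure?

Earlier work offers three kinds of answers. The first optimizes a tractable surrogate (e.g. Joachims, 2005; Eban et al., 2017; Fathony & Kolter, 2020). This gives no guarantee of matching the best linear rule under arbitrary labels, and exact optimization is NP-hard already for ROCArea (Zhou & Skiena, 2023). The second reduces the problem to cost-sensitive classification or probability estimation (e.g. Koyejo et al., 2014; Parambath et al., 2014). Every measure then inherits the cost of that subroutine.

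The third kind restricts the features and uses polynomial regression. For error rate and independent features, this achieves regret $\epsilon$ in time $d^{\mathrm{poly}(1/\epsilon)}$ (Kalai et al., 2008; Blais et al., 2010). On the cube and in Gaussian space, the cost of classification with statistical queries is governed by an $L_1$ approximation degree (Dachman-Soled et al., 2015; Diakonikolas et al., 2021). For Gaussian features and linear rules, finding this degree is a problem in one variable. For other independent features, the usual tools are noise sensitivity (Peres, 2004) and Gaussian approximation under regularity conditions (Mossel et al., 2010; Diakonikolas et al., 2010). Their errors decay only polynomially, however smooth the measure is.

In this paper we show that the one-dimensional Gaussian problem controls all independent features, once scores are replaced by their ranks. Let a measure give weight $J(u)$ to a positive example at rank $u\in[0,1]$, where $J$ is nondecreasing with values in $[0,1]$. Let $\Phi$ be the normal distribution function, and let $e_k(J)$ be the Gaussian $L_1$ distance from $J\circ\Phi$ to the polynomials of degree below $k$. We prove three results.

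- For any sum of independent variables, $J(\text{rank})$ is within $e_k(J)+\delta$ of a function of degree $K=O(k\log^{12}(2k/\delta))$ (Theorem 1).
- For independent features, one run of an algorithm that does not know $J$ has regret at most $e_k(J)+\delta$ for all $J$, in time $(dk/\delta)^{O(K)}$. The same run handles $F_\beta$ and average precision (Theorem 2).
- For Gaussian features, no statistical query algorithm of complexity $(d/k)^{k/2}/10$ guarantees regret below $e_k(J)/2-2(k/d)^{k/4}$ (Theorem 3).

The algorithm is a known calibration procedure, and the lower bounds use a known technique. The new ingredient is Theorem 1, which makes them meet. The learned ranking is not itself linear.

## 2. Multivariate Performance Measures

Examples $(\mathbf x,y)\in\mathbb R^d\times\{0,1\}$ are drawn i.i.d., and $p=\Pr(y=1)\in(0,1)$. We assume that $x_1,\dots,x_d$ are independent. Their distributions are unknown and unrestricted, and so is $\Pr(y\mid\mathbf x)$. We compete with all *additive rules* $f(\mathbf x)=\sum_i f_i(x_i)$ with monotone $f_i$. These include the linear rules.

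The *rank* of an example under any scoring rule $f$ is
$$U_f=\Pr\big(f(\mathbf x')<f(\mathbf x)\mid \mathbf x\big)+V\Pr\big(f(\mathbf x')=f(\mathbf x)\mid\mathbf x\big).$$
Here $\mathbf x'$ is an independent copy, and an independent uniform $V\in[0,1]$ breaks ties. The rank is uniform on $[0,1]$, so $\Lambda_f=\log(U_f/(1-U_f))$ is standard logistic.

We use the population versions of all measures. Predicting the top fraction $\kappa$ as positive gives true positive mass
$$A_f(\kappa)=E\big[y\,\mathbf 1(U_f>1-\kappa)\big].$$
This determines the contingency table. In particular,
$$\mathrm{Prec}_{@\kappa}=\frac{A_f(\kappa)}{\kappa},\qquad \mathrm{PRBEP}=\frac{A_f(p)}p,\qquad F_\beta=\frac{(1+\beta^2)A_f(\kappa)}{\beta^2p+\kappa}.\tag{1}$$
Average precision is, after integration by parts,
$$\mathrm{AP}(f)=\frac1p\int_0^1\frac{A_f(\kappa)}{\kappa}\,dA_f(\kappa)=\frac p2+\frac1{2p}\int_0^1\frac{A_f(\kappa)^2}{\kappa^2}\,d\kappa.\tag{2}$$

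A *rank-weighted measure*, or linear rank statistic (see Clémençon et al., 2021), is
$$W_J(f)=E[y\,J(U_f)],\qquad J:[0,1]\to[0,1]\text{ nondecreasing}.$$
For $J(u)=u$ we have $\mathrm{ROCArea}=(W_J-p^2/2)/(p(1-p))$.

We call $J$ *smooth* if, as a function of $\lambda=\log(u/(1-u))$, it extends analytically to $|\mathrm{Im}\,\lambda|<1$ with modulus at most 1. On this strip $e^{\pm\lambda}$ and $1-u$ have positive real part. Hence $u$ is smooth, and so are the exponential discount $e^{-N(1-u)}$ and the DCG discount $1/\log_2(2+N(1-u))$, for every $N>0$.

Throughout, $Z$ is an independent standard normal variable with density $\phi$, and $c,C$ are positive absolute constants. The quantity that governs the cost of $J$ is
$$e_k(J)=\min_{\deg P<k}E\,\big|J(\Phi(Z))-P(Z)\big|.$$

## 3. Gaussian Approach to Independent Features

A function of independent variables has *degree below $K$* if it is a sum of functions that each depend on fewer than $K$ variables. We use the orthogonal Hoeffding decomposition $G=\sum_TG_T$ (O'Donnell, 2014, Ch. 8). Here $G_T$ depends only on the variables in $T$, and $|G_T|\le2^{|T|}\sup|G|$. We write $G^{\ge K}=\sum_{|T|\ge K}G_T$.

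In this section $S=X_1+\dots+X_d$ is any sum of independent real random variables, $U$ is its rank, and $\Lambda=\log(U/(1-U))$. Degrees refer to the variables $X_1,\dots,X_d,V$.

**Theorem 1 (Rank invariance).** *For every measurable $J:[0,1]\to[-1,1]$, integer $k\ge1$, and $\delta\in(0,1/2]$, there is a function $Q$ of degree $O(k\log^{12}(2k/\delta))$ with*
$$E\,|J(U)-Q|\le e_k(J)+\delta .$$

The proof takes the rest of this section. We first control the frequencies that carry the distribution function of $S$. We then show that $e^{i\omega\Lambda}$ is close to degree about $\omega^2$. Finally, we expand a Gaussian polynomial of degree $k$ into such terms with $|\omega|$ up to about $\sqrt k$.

### 3.1. Two Preliminary Bounds

Let $\langle x\rangle\in(-\pi,\pi]$ be $x$ modulo $2\pi$, and let $\|x\|=|\langle x\rangle|$. The first lemma moves a supremum over frequencies inside a sum over variables. Its proof uses the Riesz product and covering ideas associated with Chang (2002). Related structure results for sums go back to Halász (1977) and Arak (see Arak & Zaitsev, 1988).

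**Lemma 1.** *Let $\ell\ge2$, and let $\Gamma\subseteq(0,t]$ have Lebesgue measure at least $e^{-\ell}t$. Suppose real random variables $v_i$ satisfy $\sum_iE\|\theta v_i\|^2\le b$ for all $\theta\in\Gamma$. Then*
$$\sum_iE\sup_{\theta\in\Gamma}\|\theta v_i\|^2\le C\ell^3b .$$

*Proof.* Rescale so that $t=1$. Let $\sigma(v)^2$ be the average of $\|\theta v\|^2$ over $\theta\in\Gamma$. Then $\sigma$ is subadditive and $\sum_iE\sigma(v_i)^2\le b$. Put $\mathcal A=\{v:\sigma(v)\le1\}$. For $v\in\mathcal A$, the average of $\cos\theta v$ over $\Gamma$ is at least $1/2$. Below, a *signed sum* has coefficients in $\{-1,0,1\}$.

Take $a_1,\dots,a_s\in\mathcal A$ whose nontrivial signed sums all have absolute value at least 1. The probability density $w(\theta)=(1-\cos\theta)/(\pi\theta^2)$ has Fourier transform $(1-|x|)_+$. Therefore
$$\int w(\theta)\prod_j\big(1+\tfrac14\cos\theta a_j\big)\,d\theta=1 .$$
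We have $w\ge1/8$ on $\Gamma$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/4$. By Jensen's inequality on $\Gamma$, the integral is at least $e^{-\ell}e^{s/16}/8$. So $s=O(\ell)$, and we may take the family maximal. Then every $v\in\mathcal A$ is within distance 1 of a signed sum of the $a_j$.

Define
$$\mathcal B=\{\theta:\ |\theta|\le1/2,\ \ \|\theta a_j\|\le1/(2s+2)\text{ for all }j\}.$$
For $\theta\in\mathcal B$ and $v\in\mathcal A$ we get $\|\theta v\|\le1$. The same holds for each multiple $nv$ with $1\le n\le1/\sigma(v)$, since it also lies in $\mathcal A$. Steps of length at most 1 cannot cross the interval $(1,2\pi-1)$ without landing in it. So $n\|\theta v\|\le1$ for all these $n$, and $\|\theta v\|\le2\sigma(v)$. Including the trivial case $\sigma(v)>1$,
$$\|\theta v\|\le\pi\sigma(v)\qquad\text{for all }\theta\in\mathcal B,\ v\in\mathbb R.$$

Next take $\theta_1,\dots,\theta_m\in\Gamma$ with no nontrivial signed sum in $\mathcal B$. Classify each subset sum $\theta$ by its position in $[0,m]$ to precision $1/2$, and by every $\langle\theta a_j\rangle$ to precision $1/(2s+2)$. No two subsets fall in the same class, so $2^m\le(2m+1)(14s+14)^s$. Thus $m=O(\ell\log\ell)$, and we again take the family maximal.

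Every $\theta\in\Gamma$ is now a signed sum of the $\theta_j$ plus an element of $\mathcal B$. Hence
$$\sup_{\theta\in\Gamma}\|\theta v\|\le\sum_j\|\theta_jv\|+\pi\sigma(v).$$
Minkowski's inequality bounds the sum in the lemma by $(m+\pi)^2b$. $\square$

The second lemma will turn absolute bounds into relative ones, which we need at the top and bottom of a ranking. It uses the grid argument of Ehlich and Zeller (1964).

**Lemma 2.** *Let $\ell\ge8$ be an integer and $0<\rho\le1/(4\ell^2)$. Let $g$ be entire, with $|g(t)|\le b\,e^{\ell+\rho|t|}$ everywhere and $|g(n)|\le b$ for all integers $0\le n\le1/\rho$. Then*
$$|g(t)-g(0)|\le26\,b\,\ell^2\rho|t|\qquad\text{for complex }|t|\le1/(2\ell^2\rho).$$

*Proof.* Let $P$ be the Taylor polynomial of degree $\ell$ of $g(x/\rho)$. Cauchy's estimate at radius $\ell$ bounds the remainder on $|x|\le1$ by $be^{2\ell}\sum_{j>\ell}\ell^{-j}\le b$. So $|P|\le2b$ at the multiples of $\rho$ in $[0,1]$.

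Markov's inequality on $[0,1]$ states that $\sup|P'|\le2\ell^2\sup|P|$. It gives $\sup|P|\le2b+\frac12\sup|P|$, so $\sup|P|\le4b$. Iterating it gives $|P^{(j)}(0)|\le4b(2\ell^2)^j$. On $|x|\le1/(2\ell^2)$ we thus have $|P|\le4eb$ and $|g(x/\rho)-g(0)|\le13b$. The Schwarz lemma completes the proof. $\square$

### 3.2. Oscillating Functions of the Rank

**Lemma 3.** *If $\omega\in\mathbb R$, $\delta\in(0,1/2]$, and $K\ge C(1+\omega^2)\log^{10}(K/\delta)$ is a positive integer, then $\|(e^{i\omega\Lambda})^{\ge K}\|_2\le\delta$.*

*Proof.* It suffices to prove the bound $O(\delta)$. We write "poly" for $(K/\delta)^{O(1)}$.

*Step 1: reduction to few integer variables.* As in Peres (2004), assign the $X_i$ at random to $K^2$ blocks, and give $V$ its own block. A set of at least $K$ variables meets at least $K$ blocks with probability at least $1/2$. For some assignment, therefore, the squared norm in question is at most twice the corresponding squared norm for the block sums. So we may assume $d=K^2$.

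Write $X_i$ as a nondecreasing function of a uniform variable $Y_i$. Round $Y_i$ to the midpoint of one of $N$ equal intervals. For an independent copy $S'$, the indicators of $S'<S$ and $S'\le S$ are nondecreasing in $(Y,1-Y')$. Each is non-constant on at most one open grid cell per diagonal, and there are at most $2dN^{2d-1}$ diagonals. So rounding changes $U$ by at most $2d/N$ in mean. As a function of $U$, $e^{i\omega\Lambda}$ is bounded, and it is $2|\omega|/\delta^2$-Lipschitz on $[\delta^2,1-\delta^2]$. A choice $N=\mathrm{poly}$ thus changes it by $O(\delta)$ in $L_2$.

The rank depends only on the signs of the possible differences $S-S'$. Prescribing these signs is a feasible system of constraints "$\ge1$" and "$=0$" in the $dN$ values of the variables, with coefficients in $\{-1,0,1\}$. By Cramer's rule it has an integer solution bounded by $(dN)!$. We use these integer values.

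Now include $V$ in $S$ as one more summand, and let $n=d+1$. With $F$ the distribution function of the new sum,
$$U=F(S),\qquad |Ee^{i\theta S}|\le2/|\theta|,\qquad |S|\le H_0,$$
where $H_0\ge1$ and $\log H_0\le\mathrm{poly}$.

*Step 2: discarding frequencies.* Put $\eta=\delta^3/(1+|\omega|)$ and $H=3n^2H_0$. Let $R$ be a power of two in $[4H/\eta,8H/\eta]$, and let
$$\ell=8+\big\lceil\log\big((4/\eta)\log_2R\big)\big\rceil=O(\log(K/\delta)).$$
Fourier inversion gives
$$F(s)=\frac12+\frac1\pi\int_0^\infty E\sin\big(\theta(s-S)\big)\frac{d\theta}\theta.\tag{3}$$
For $|s|\le H$, the ranges $\theta\le1/R$ and $\theta>R$ contribute at most $(2H+2)/(\pi R)\le\eta/2$.

Let $v_i$ be the $i$-th summand minus an independent copy, and let $\psi(\theta)=\sum_iE\|\theta v_i\|^2$. Since $1-\cos x\ge\|x\|^2/5$,
$$|Ee^{i\theta S}|=\prod_i(E\cos\theta v_i)^{1/2}\le e^{-\psi(\theta)/10}.$$
Split $(1/R,R]$ into $2\log_2R$ dyadic intervals $(t/2,t]$. Call one *heavy* if its subset where $\psi\le10\ell$ has measure at least $e^{-\ell}t$. Let $t^*$ be the largest right endpoint of a heavy interval, and put
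$$\Gamma=\{\theta\in(1/R,t^*]:\psi(\theta)\le10\ell\}.$$
If no interval is heavy, $\Gamma$ is empty.

In each dyadic interval, the frequencies outside $\Gamma$ contribute at most $(2+\log2)e^{-\ell}/\pi\le e^{-\ell}$ to (3). Let $\tilde F$ be (3) with the integral restricted to $\Gamma$. Then
$$|F(s)-\tilde F(s)|\le\eta\qquad\text{for }|s|\le H.\tag{4}$$
Put $\rho(v)=1/n+\sup_{\theta\in\Gamma}\|\theta v\|$, with an empty supremum equal to zero. Lemma 1 gives
$$\Theta:=\sum_iE\rho(v_i)^2=O(\ell^4).\tag{5}$$

*Step 3: mixed differences.* Define
$$g_+=(\tilde F+2\eta)^{i\omega},\qquad g_-=(1-\tilde F+2\eta)^{-i\omega},\qquad G=g_+(S)\,g_-(S).$$
By (4), $|G-e^{i\omega\Lambda}|\le6|\omega|\eta/\delta^2$ whenever $U\in[\delta^2,1-\delta^2]$. So $\|G-e^{i\omega\Lambda}\|_2=O(\delta)$.

Let $r=\lceil\log_2(1/\delta)\rceil$, $M=1000(1+|\omega|)r\ell^2$, and $D_ug(s)=g(s)-g(s-u)$. Take $j\le r$ and $u_1,\dots,u_j\ge0$, and write $\rho_i=\rho(u_i)$. We claim that
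$$|D_{u_1}\cdots D_{u_j}g_\pm(s)|\le e\prod_{i\le j}2M\rho_i,\tag{6}$$
provided all $2^j$ evaluation points lie in $[-H_0,H_0]$.

By reflection it suffices to treat $g_+$. A difference with $M\rho_i>1$ can be split into its two terms at the cost of a factor $2\le2M\rho_i$. So assume all $M\rho_i\le1$. For $\mathbf t\in\mathbb C^j$ let
$$\Psi(\mathbf t)=\frac12+2\eta+\frac1\pi\int_\Gamma E\sin\Big(\theta(s-S)-\sum_it_i\langle\theta u_i\rangle\Big)\frac{d\theta}\theta .$$
This function is entire, and $|\Psi(\mathbf t)|\le(\log_2R)\exp(\sum_i\rho_i|\mathrm{Im}\,t_i|)$.

At integer points, $\Psi(\mathbf t)=\tilde F(s-\sum_it_iu_i)+2\eta$. If $0\le t_i\le1/\rho_i$ for all $i$, the argument lies in $[-H,s]$, because $1/\rho_i\le n$ and $j\le n$. Since $F$ is monotone, (4) gives $|\Psi|\le3\Psi(0)$ at these points. It also gives $\Psi(0)\ge\eta$.

Now release the coordinates one at a time from these integers into the discs $|t_i|\le2/(M\rho_i)$. The released coordinates contribute a factor of at most $e$ to the growth bound, and $e\log_2R\le\eta e^\ell$. So Lemma 2 applies to the $i$-th coordinate with $b=3\Psi(0)(1+\gamma)^{i-1}$, where $\gamma=52\ell^2/M$. It shows that moving $t_i$ from 0 into its disc changes $\Psi$ by at most $\gamma b$. On the whole polydisc, therefore,
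$$\Big|\frac{\Psi(\mathbf t)}{\Psi(0)}-1\Big|\le3\big((1+\gamma)^r-1\big)\le\frac1{2(1+|\omega|)}.$$
Thus $\Psi^{i\omega}$ is analytic there and bounded by $e$. By the Schwarz lemma, taking the difference between $t_i=0$ and $t_i=1$ multiplies such a bound by at most $M\rho_i$. This proves (6).

*Step 4: the degree.* For a set $I$ of $r$ variables, let $\Delta_IG$ be the mixed difference obtained by resampling them. The product rule for differences and (6) give $|\Delta_IG|\le e^2\prod_{i\in I}4M\rho(v_i)$.

Averaging $\Delta_IG$ over the new copies gives $\sum_{T\supseteq I}G_T$. So $\sum_{T\supseteq I}\|G_T\|_2^2\le E|\Delta_IG|^2$. Summing over $I$ and using independence of the $v_i$,
$$\sum_T\binom{|T|}r\|G_T\|_2^2\le\frac{e^4(16M^2\Theta)^r}{r!}.$$
By (5), $M^2\Theta=O((1+\omega^2)\ell^{10})$, so the hypothesis ensures $K\ge r+64M^2\Theta$. For $|T|\ge K$ the binomial coefficient is at least $(K-r)^r/r!$. Hence $\|G^{\ge K}\|_2^2\le e^44^{-r}\le e^4\delta^2$. $\square$

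### 3.3. From Gaussian Polynomials to Ranks

Fix $k$ and $\delta$. For a large absolute constant $C_1$, put $B=(2k/\delta)^{C_1}$ and $m=C_1\sqrt k$. Call a real function $g$ *tame* if
$$g(\lambda)=\int\hat g(\omega)e^{i\omega\lambda}\,d\omega\quad\text{with}\quad|\hat g(\omega)|\le Be^{-|\omega|/m}.$$

**Lemma 4.** *In each of the following cases there is a tame $g$ with the stated property.*

1. *If $|J|\le1$, then $E|J(U)-g(\Lambda)|\le e_k(J)+\delta$.*
2. *If $J$ is smooth, then $E|J(U)-g(\Lambda)|\le\delta$.*
3. *If $G$ is real with $|G(\lambda)|\le1+|\lambda|$, and $G_k(\lambda)=E\,G(\lambda+Z/\sqrt k)$, then $E|G_k(\Lambda)-g(\Lambda)|\le\delta$.*

*Proof.* Let $L=4\log(C/\delta)$ and $\chi(\lambda)=\int_{-L}^L\phi(t-\lambda)\,dt$. On the real line $0\le\chi\le1$ and $E[1-\chi(\Lambda)]\le\delta$. Moreover $\chi$ is entire, $|\chi(\lambda+i\xi)|\le e^{\xi^2/2}\chi(\lambda)$, and $\int\chi(\lambda)e^{|\lambda|}d\lambda\le Ce^L$.

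*Case 1.* Let $z(\lambda)$ be the inverse of $\lambda(x)=\log(\Phi(x)/\Phi(-x))$. We first extend it to a strip. By the Mills ratio bounds, $\lambda'(x)=\phi(x)/(\Phi(x)\Phi(-x))$ is within constant factors of $1+|x|$. On the complex disc of radius $c/(1+|x|)$ about a real $x$, we have $|\phi|\le2\phi(x)$. So $\Phi$ changes there by at most $\frac12\min(\Phi(x),\Phi(-x))$. Hence $\lambda(\cdot)$ is analytic on this disc and changes by at most 2.

After rescaling to the unit disc, its derivative at the center is at least an absolute constant. By Rouché's theorem it has an analytic inverse on a disc of absolute radius. These local inverses agree on the real line. So $z$ extends to a strip $|\xi|\le c$, and $|z(\lambda+i\xi)-z(\lambda)|\le C|\xi|$ by the Schwarz lemma.

Let $P$ attain $e_k(J)$, so that $E|P(Z)|\le2$. Expand $P$ in the Hermite polynomials $H_j$ that are orthonormal for the weight $e^{-x^2}$. They satisfy $|H_j(x)|\le e^{x^2/2}$ for real $x$ (Indritz, 1961). Every coefficient is therefore at most $\int|P|e^{-x^2/2}dx\le6$ in absolute value. Since $H_j'=\sqrt{2j}\,H_{j-1}$, Taylor expansion gives
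$$|P(x+w)|\le6k\,e^{x^2/2+\sqrt{2k}\,|w|}\qquad(x\in\mathbb R,\ w\in\mathbb C).$$
For real $\lambda$ we also have $e^{z(\lambda)^2/2}\le1/\Phi(-|z(\lambda)|)=1+e^{|\lambda|}$.

Put $g(\lambda)=\chi(\lambda)P(z(\lambda))$. Then $\int|g(\lambda+i\xi)|\,d\lambda\le Cke^L$ for $|\xi|\le1/m$. Shifting the contour of the Fourier integral by $\pm i/m$ shows that $g$ is tame. Finally $z(\Lambda)$ is standard normal, and $|J-\chi P|\le|J-P|+(1-\chi)$.

*Case 2.* Take $g=\chi J$, with $J$ viewed as a function of $\lambda$, and shift the contour in the same way.

*Case 3.* Let $g$ be the Gaussian smoothing of $G\mathbf 1_{[-L,L]}$. Then $|\hat g(\omega)|\le CL^2e^{-\omega^2/2k}$, so $g$ is tame. With $\Lambda'=\Lambda+Z/\sqrt k$, the error is at most $E[(1+|\Lambda'|)\mathbf 1(|\Lambda'|>L)]\le\delta$. $\square$

*Proof of Theorem 1.* Let $g$ be tame and $\Omega=m\log(4Bm/\delta)$. The frequencies $|\omega|>\Omega$ have total weight at most $\delta/2$. To the others apply Lemma 3 with accuracy $\delta/(4Bm)$. Since $\int|\hat g|\le2Bm$ and $\Omega^2=O(k\log^2(2k/\delta))$, we obtain
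$$\|g(\Lambda)^{\ge K}\|_2\le\delta\qquad\text{for}\qquad K=\lceil Ck\log^{12}(2k/\delta)\rceil.\tag{7}$$
Take $g$ from Case 1 of Lemma 4 and let $Q=g(\Lambda)-g(\Lambda)^{\ge K}$. The error is at most $e_k(J)+2\delta$. Replace $\delta$ by $\delta/2$. $\square$

## 4. One Algorithm for All These Measures

Algorithm 1 repeatedly corrects the most violated of a set of moment constraints. It is a version of calibrated multiaccuracy (Hébert-Johnson et al., 2018; Gopalan et al., 2023), and it makes no reference to a performance measure.

---

**Algorithm 1** Algorithm for learning the ranking.

1. Input: $k$, $\delta$. Take $K$ from (7) and $\alpha=(dk/\delta)^{-CK}$.
2. Draw $(dk/\delta)^{O(1)}$ examples. Split each feature axis into *cells*, namely the observed values and the open intervals they leave. A *box* fixes the cells of fewer than $K$ features.
3. Set $h\leftarrow1/2$.
4. **repeat**
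   - The *tests* are the indicators of all boxes and of all sets $\{h>t\}$, $t\in\mathbb R$.
   - On a fresh sample, estimate $E[(y-h)\varphi]$ within $\alpha/4$ for all tests $\varphi$.
   - If all estimates have absolute value at most $3\alpha/4$, **return** $h$.
   - Otherwise take the test whose estimate is largest in absolute value. Add $\pm\frac\alpha2\varphi$ to $h$, with the sign of that estimate, and clip $h$ to $[0,1]$.

---

**Theorem 2.** *Let the features be independent and the labels arbitrary. Let $k\ge1$, $\delta\in(0,1/2]$, and $K$ be as in (7). With probability at least $0.9$, Algorithm 1 uses time and sample size $(dk/\delta)^{O(K)}$ and returns an $h$ that satisfies all of the following for every additive rule $f$.*

*(a) For every rank-weighted measure, $W_J(h)\ge W_J(f)-e_k(J)-C\delta$. If $J$ is smooth, the term $e_k(J)$ can be omitted.*

*(b) For every $\kappa\in[0,1]$, $A_h(\kappa)\ge A_f(\kappa)-C\kappa/\sqrt k-C\delta$.*

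*(c) $\mathrm{AP}(h)\ge\mathrm{AP}(f)-1/k-C\delta/p$.*

All three parts follow from the next lemma. Let $\tilde A_f(\kappa)=E[h\,\mathbf 1(U_f>1-\kappa)]$. This is the true positive mass that $f$ would have if $h$ were the true class probability.

**Lemma 5.** *With probability at least $0.9$, Algorithm 1 stops within the stated bounds, and for all additive $f$, all $\kappa$, and all tame $g$,*
$$A_h(\kappa)\ge\tilde A_f(\kappa)-\alpha,\tag{8}$$
$$|E[(y-h)\,g(\Lambda_f)]|\le3\delta.\tag{9}$$

*Proof.* There are $D=(dk/\delta)^{O(K)}$ boxes, and the other tests in a round form a nested family. By Hoeffding's inequality and the VC bound, $\mathrm{poly}(D/\alpha)$ examples per round make all estimates in the first $1/\alpha^2+1$ rounds accurate with probability $0.95$.

Each update then uses a test whose true correlation is at least $\alpha/2$ in absolute value. So it lowers $E(y-h)^2$ by at least $\alpha^2/4$. This quantity starts at $1/4$, so there are at most $1/\alpha^2$ updates. At the end, $|E[(y-h)\varphi]|\le\alpha$ for all tests.

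Since $h$ takes finitely many values, $\Pr(U_h>1-\kappa\mid\mathbf x)$ is a convex combination of two tests. Thus $A_h(\kappa)\ge E[h\mathbf 1(U_h>1-\kappa)]-\alpha$. Among events of probability $\kappa$, the event $U_h>1-\kappa$ maximizes the integral of $h$. This gives (8).

For (9), let $\gamma=(\delta/(12Bm^2))^2/d$. By the VC bound for intervals, with probability $0.95$ every cell that is not a single point has mass at most $\gamma$. A bar will denote conditional expectation given the cells of all features.

Consider a $\{0,1\}$-valued function that is monotone in each feature. With the other features fixed, it is non-constant on at most one cell, and that cell is not a single point. Resampling the features within their cells, one at a time, therefore changes it with probability at most $d\gamma$. Integrating over level sets gives $E|\varphi-\bar\varphi|\le d\gamma$ for every $[0,1]$-valued $\varphi$ that is monotone in each feature.

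This applies to $\varphi_t=\Pr(\Lambda_f>t\mid\mathbf x)$. The logistic tails also give $E|\varphi_t-\bar\varphi_t|\le2e^{-|t|}$. Let $G=E[g(\Lambda_f)\mid\mathbf x]$. Since $|g'|\le2Bm^2$,
$$E|G-\bar G|\le2Bm^2\int\min(d\gamma,2e^{-|t|})\,dt\le8Bm^2\sqrt{2d\gamma}\le\delta.$$

Averaging over $V$ and averaging within cells do not raise the degree, because the features are independent. So (7), applied to $X_i=f_i(x_i)$, gives $\|\bar G^{\ge K}\|_2\le\delta$. The rest of $\bar G$ is a combination of box indicators with coefficients at most $2^K\cdot2Bm$ in absolute value. Its correlation with $y-h$ is at most $D2^{K+1}Bm\,\alpha\le\delta$. Adding the three errors gives (9). $\square$

### 4.1. Rank-Weighted Measures

*Proof of Theorem 2(a).* Take $g$ from Case 1 of Lemma 4. Since $|y-h|\le1$, (9) gives
$$W_J(f)-E[hJ(U_f)]\le e_k(J)+4\delta .$$
For smooth $J$, Case 2 gives the same bound without $e_k(J)$. Almost everywhere, $J$ is a mixture of the indicators $\mathbf 1(u>1-\kappa)$ with total weight at most 1. So (8) gives $E[hJ(U_f)]\le W_J(h)+\alpha$. $\square$

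Taking $k=1$ gives quasi-polynomial time for all smooth measures at once, however strongly they favor the top of the ranking.

### 4.2. Measures Based on the Contingency Table

*Proof of Theorem 2(b).* The cases $\kappa\in\{0,1\}$ are trivial. Otherwise let $G(\lambda)=\mathbf 1(\lambda>\lambda_0)$, where $\Pr(\Lambda_f>\lambda_0)=\kappa$. The function $\log\Pr(\Lambda_f>\lambda)$ is 1-Lipschitz. Hence
$$E|G(\Lambda_f)-G_k(\Lambda_f)|\le\kappa\,E\big(e^{|Z|/\sqrt k}-1\big)\le C\kappa/\sqrt k .$$
Case 3 of Lemma 4 and (9) give $A_f(\kappa)-\tilde A_f(\kappa)\le C\kappa/\sqrt k+4\delta$. Now apply (8). $\square$

By (1), for fixed $\beta$ the choices $k=\Theta(1/\epsilon^2)$ and $\delta=\Theta(\epsilon p)$ give regret $\epsilon$ for $F_\beta$ and PRBEP. The cut-off can be selected on a holdout sample of size $\mathrm{poly}(1/(\epsilon p))$. For $\mathrm{Prec}_{@\kappa}$, take $\delta=\Theta(\epsilon\kappa)$.

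Class imbalance thus enters the exponent only through a power of $\log(1/p)$. A black-box reduction to error rate needs accuracy about $\epsilon p$, which puts a power of $1/p$ in the exponent. Part (b) is the part closest to known tools, since it uses only first-order smoothness. Compare the noise sensitivity bounds for biased halfspaces on the cube by Keller and Klein (2019).

### 4.3. Average Precision

*Proof of Theorem 2(c).* Let $a=(A_f+\tilde A_f)/2$, so that $a(0)=0$ and $0\le a'\le1$ almost everywhere. With $\kappa=1/(1+e^\lambda)$, define $G(\lambda)=\int_\kappa^1a(t)t^{-2}dt$. By Fubini's theorem,
$$\int_0^1\frac{A_f^2-\tilde A_f^2}{\kappa^2}\,d\kappa=2E[(y-h)\,G(\Lambda_f)].\tag{10}$$
We have $0\le G\le\log(1/\kappa)\le1+|\lambda|$, and
$$G'=(1-\kappa)\frac{a(\kappa)}\kappa,\qquad G''=(1-\kappa)\Big(\frac{a(\kappa)}\kappa-(1-\kappa)a'(\kappa)\Big).$$
So $|G''|\le1$ almost everywhere, and $|G-G_k|\le1/(2k)$.

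The constant function is a test, so $E|y-h|\le p+Eh\le2p+\alpha$. By Case 3 of Lemma 4 and (9), the quantity (10) is at most $(2p+\alpha)/k+8\delta$.

By (8), $\tilde A_f^2-A_h^2\le\min(\kappa^2,2\alpha\kappa)$. Replacing $\tilde A_f$ by $A_h$ in the integral therefore costs at most $3\sqrt\alpha\le3\delta$. Divide by $2p$ and use (2). $\square$

## 5. The Exponents Are Nearly Optimal

Can an algorithm designed for a single measure do better? We answer this for statistical query algorithms (Kearns, 1998). Such an algorithm asks for expectations of functions of $(\mathbf x,y)$ with values in $[0,1]$, and receives answers accurate within a tolerance $\tau$. The proof uses the hidden-direction and duality method of Diakonikolas et al. (2017; 2021).

**Theorem 3.** *Let $d\ge2k$ and $\zeta=(k/d)^{k/2}$. Consider an algorithm that makes $q$ queries with $q/\tau^2\le1/(10\zeta)$ and outputs any ranking or classifier. For each measure below, there are a distribution with independent features and valid answers such that, with probability at least $0.8$, the regret against linear rules is at least*

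*(a) $e_k(J)/2-2\sqrt\zeta$ for a rank-weighted measure $W_J$;*

*(b) $c/\sqrt k$ for PRBEP, and $c_\beta/\sqrt k$ for $F_\beta$;*

*(c) $c/k$ for average precision.*

*In (b) and (c), $k$ must exceed a constant, which for $F_\beta$ depends on $\beta$. The features are $d$ standard Gaussians, with one additional binary feature for $F_\beta$.*

*Proof.* Let $g:\mathbb R\to[-1,1]$ be orthogonal, under the Gaussian measure, to all polynomials of degree below $k$. For a unit vector $\mathbf v$, put $g_{\mathbf v}(\mathbf x)=g(\mathbf v^T\mathbf x)$. The Hermite expansion gives $|E[g_{\mathbf u}g_{\mathbf v}]|\le|\mathbf u^T\mathbf v|^k$. For independent uniform unit vectors,
$$E(\mathbf u^T\mathbf v)^{2k}=\prod_{j=0}^{k-1}\frac{2j+1}{d+2j}\le(k/d)^k .$$
Apply Cauchy–Schwarz to $\psi\otimes\psi$ and $E_{\mathbf v}[g_{\mathbf v}\otimes g_{\mathbf v}]$. This gives, for every $\psi\in L_2$,
$$E_{\mathbf v}\big(E[\psi g_{\mathbf v}]\big)^2\le\zeta\,E\psi^2.\tag{11}$$

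Let $\Pr(y=1\mid\mathbf x)=(1+g_{\mathbf v}(\mathbf x))/2$ with $\mathbf v$ random, so that $p=1/2$. Answer every query as if $g=0$. Then the queries and the output do not depend on $\mathbf v$. By (11), Chebyshev's inequality, and a union bound, all answers are valid with probability at least $0.9$. It remains to bound the performance of a fixed output with probability $0.9$. Averaging then yields a fixed $\mathbf v$, for which we replace any invalid answer by the true value.

*(a)* By the Hahn–Banach theorem we can choose $g$ with $E[g(Z)J(\Phi(Z))]=e_k(J)$. The rule $\mathbf v^T\mathbf x$ then has $W_J=\frac12\int J+\frac12e_k(J)$. A fixed output $h$ has $W_J=\frac12\int J+\frac12E[\psi g_{\mathbf v}]$, where $\psi=E[J(U_h)\mid\mathbf x]$. By (11), the last term is at most $2\sqrt\zeta$ with probability $0.9$.

For the other parts we construct $g$ explicitly. Let $\omega^2=20k$. The Hermite components of $e^{i\omega z}$ below degree $k$ have squared norm $e^{-\omega^2}\sum_{j<k}\omega^{2j}/j!\le2^ke^{-10k}$. Hypercontractivity gives $\|P\|_2\le3^k\|P\|_1$ for $\deg P<k$. Hence $|E[\sin(\omega Z)P(Z)]|\le e^{-3k}\|P\|_1$.

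By Hahn–Banach there is a $g_0$ with $|g_0|\le e^{-3k}$ such that $g(z)=(\sin\omega z-g_0(z))/2$ is orthogonal to all these $P$. Integrating by parts twice gives, uniformly in $z$,
$$I(z):=\int_z^\infty g\,\phi=\frac{\phi(z)\cos\omega z}{2\omega}+O(1/k).\tag{12}$$
Note also that $\sqrt\zeta\le2^{-k/4}$, which is negligible against $1/k$.

*(b)* The rule $\mathbf v^T\mathbf x$ has $\mathrm{PRBEP}=\frac12+I(0)\ge\frac12+c/\sqrt k$. A fixed output has $\mathrm{PRBEP}\le\frac12+4\sqrt\zeta$ with probability $0.9$.

For $F_\beta$, let $a=1/(2+2\beta^2)$, and let $r\in(0,1)$ solve $r=2a^2\beta^2(1-r)$. Add an independent feature $x_0\in\{0,1\}$ with $\Pr(x_0=1)=r$. Let $y=1$ when $x_0=1$, and let $\Pr(y=1\mid x_0=0,\mathbf x)=a(1+g_{\mathbf v}(\mathbf x))$. The argument about the queries is unchanged.

Consider a classifier that accepts a fraction $s$ of $\{x_0=1\}$, and accepts with probability $\psi(\mathbf x)$ when $x_0=0$. Its true positive mass $A$ and its predicted fraction $\kappa$ satisfy
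$$A-a(\beta^2p+\kappa)=(1-r)a\,E[\psi g_{\mathbf v}]-r(1-a)(1-s).$$
By (1), $F_\beta-\frac12$ equals this quantity times a factor between two positive constants that depend on $\beta$. A fixed output thus has $F_\beta\le\frac12+O_\beta(\sqrt\zeta)$ with probability $0.9$. For the linear rules $Nx_0+\mathbf v^T\mathbf x>0$ we have $E[\psi g_{\mathbf v}]=I(0)$, and $s\to1$ as $N\to\infty$.

*(c)* The rule $\mathbf v^T\mathbf x$ has $A(\kappa)=(\kappa+I(z))/2$ with $z=\Phi^{-1}(1-\kappa)$. By (2),
$$\mathrm{AP}-\frac12=\frac12\int_0^1\frac I\kappa\,d\kappa+\frac14\int_0^1\frac{I^2}{\kappa^2}\,d\kappa .$$
Replacing $g$ by $-g$ if necessary makes the first term nonnegative. The second is at least $c/k$ by (12).

For a fixed output, (11) gives $E_{\mathbf v}|A(\kappa)-\kappa/2|\le\frac12\sqrt{\zeta\kappa}$. Since $A(\kappa)\le\kappa$, (2) gives $E_{\mathbf v}|\mathrm{AP}-\frac12|\le\frac32\sqrt\zeta$. Markov's inequality completes the proof. $\square$

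For $d\ge\max(k^2,1/\delta)$, the bounds of Theorems 2 and 3 are $d^{\,O(k\log^{12}(2k/\delta))}$ and $\frac1{10}d^{\,\Omega(k)}$. Table 1 collects the resulting exponents.

*Table 1.* Exponent of $d$ for regret $\epsilon$, with independent features and large $d$. Upper bounds omit powers of $\log(1/(\epsilon p(1-p)))$ and of $\log k$. Lower bounds are for statistical queries and hold at a constant $p$.

| Measure | Upper bound | Lower bound |
|---|---|---|
| Any $W_J$ | any $k$ with $e_k(J)\le\epsilon/2$ | any $k$ with $e_k(J)\ge3\epsilon$ |
| $F_\beta$ (fixed $\beta$), PRBEP | $1/\epsilon^2$ | $1/\epsilon^2$ |
| Average precision | $1/\epsilon$ | $1/\epsilon$ |
| Smooth $W_J$ (DCG, exponential discount), ROCArea | $1$ | – |

## 6. Conclusions

We showed that, on the scale of ranks, no sum of independent variables is much harder to approximate than a Gaussian. For independent features, this reduces the worst-case cost of every rank-weighted measure to an approximation problem in one variable. It also gives nearly matching exponents for $F_\beta$, PRBEP, and average precision. These costs differ widely, yet one calibrated predictor nearly attains all of them. Among statistical query algorithms, tailoring the method to the measure can therefore gain little in the worst case.

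The results are theoretical, and we have not optimized the logarithmic factors. Dependent features, and tight bounds for general non-linear measures, remain open here.
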